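# How Far Can Learned Mobility Move a Repair? Uniform and Doubly Exponential Bounds for Block Halfspace Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair layer should not move a nearly feasible prediction far. Convex-SKM-Net learns a diagonal mobility that changes the geometry of its corrections, and its analysis bounds Euclidean displacement only through the condition number of that mobility. We ask whether a bound survives when the condition number is unrestricted. For affine constraints it does: displacement is at most a constant times the initial violation, uniformly over diagonal mobilities, blocks, dual depths, and iteration counts. This extends both the Stewart–Todd theorem for one weighted projection and the Aharoni–Duchet–Wajnryb theorem for products of projections in one metric. The worst-case constant is doubly exponential in the dimension $n$. On totally unimodular systems with $O(n)$ rows, exact projection amplifies a violation by at most $n^{3/2}$. The worst case is $2^{2^{n\pm O(\log n)}}$ for sampled row corrections and $2^{2^{\Theta(n)}}$ for top-$b$ dual projected-gradient corrections. Greedy single-row correction has a singly exponential bound.

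## 1 Introduction

Convex-SKM-Net (Zhu et al., 2026) restores feasibility by selecting blocks of halfspaces and applying a fixed number of dual projected-gradient (dual PGD) steps to each. A learned diagonal matrix $P\succ0$, the mobility, decides which coordinates are cheap to move. The iterates are Fejér monotone in the norm defined by $P^{-1}$. Their Euclidean displacement is therefore at most $2\sqrt\kappa$ times the initial distance to the feasible set, where $\kappa$ is the condition number of $P$. The published parameterization caps $\kappa$.

What happens without the cap? For one exact projection onto a polyhedron, a classical theorem gives a bound independent of the diagonal weights. Iterative repair is a product of arbitrarily many inexact weighted projections, so applying that theorem to each factor gives no uniform bound. A costly coordinate can also keep a constraint violated for an arbitrarily long time while it drives the cheap coordinates.

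We show that this process is always bounded, but that it can travel much farther than an exact projection. Our contributions are:

**(1) Mobility-independent boundedness.** On affine constraints, displacement is bounded by a multiple of the initial violation for every diagonal mobility, selection rule, and dual depth.

**(2) Doubly exponential worst case.** We prove upper and lower bounds of this order. The lower bounds use totally unimodular constraints and apply to sampled rows and to finite-depth top-$b$ blocks.

**(3) A separation between selection rules.** Always correcting the single highest-scoring row gives a singly exponential bound.

## 2 Related Work

Earlier boundedness theorems are uniform either in the weights or in the number of projections.

**One projection, all weights.** Stewart (1989) and Todd (1990) proved that the diagonally weighted projectors onto a fixed subspace are uniformly bounded. An explicit bound follows from expressing weighted least-squares solutions as convex combinations of basic solutions (Dikin, 1974; Ben-Tal and Teboulle, 1990).

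**Many projections, one metric.** Aharoni et al. (1984) and Meshulam (1996) bounded the orbits of projections onto finitely many affine subspaces. Bauschke and Tung (2025; 2026) treat polyhedra and Hilbert spaces. Reem and Censor (2026) add perturbations and string averaging. In these results the inner product is fixed, and the constants depend on it.

**Techniques.** Potentials of the form "maximum over subspaces of a squared projection plus a constant" come from the theory of polyhedral hysteresis operators and Skorokhod maps (Krejčí, 1999; see also Krejčí and Vladimirov, 2001). To make such a potential uniform in $P$, we close the subspaces under Gaussian elimination and choose the constants by pivot position.

Our lower bound starts from the switched-capacitor voltage doubler (see Seeman, 2009), with mobility acting as inverse capacitance. Lemma A.4 is an analogue, for Polyak-type steps, of the dimension-dependent last-iterate bounds of Beretta et al. (2026). Lemma A.5 uses a rank induction in the style of Meshulam.

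## 3 Method: Repair as Admissible Steps

**Overview.** We write the layer in coordinates where its metric is diagonal, and then place every dual PGD step in one class of updates. Throughout, $P=\operatorname{diag}(p)\succ0$ is fixed during a repair, $\|\cdot\|$ is Euclidean, and $\|x\|_P^2=\langle x,x\rangle_P=x^\top P^{-1}x$. Projections use $\|\cdot\|_P$.

### 3.1 Block corrections with mobility

Let the inequalities be $\bar a_i^\top y\le\bar\beta_i$. Let $y_{\rm eq}$ be the prediction after equality correction, and let $N$ be an orthonormal basis of the equality nullspace. For the variable $\nu$ in Algorithm 1 of Zhu et al., set $x=P^{1/2}\nu$. Then $y=y_{\rm eq}+NN^\top x$, so $\|y-y_{\rm eq}\|\le\|x\|$.

The constraints become $Ax\le\beta$, with $a_i=NN^\top\bar a_i$ and $\beta_i=\bar\beta_i-\bar a_i^\top y_{\rm eq}$. We discard zero rows. The matrix $A\in\mathbb R^{m\times n}$ does not depend on $P$.

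A block $B$ starts at $x$ with $\lambda^0=0$ and takes $T$ steps
$$
x^j=x-PA_B^\top\lambda^j,\qquad
\lambda_i^{j+1}=\Big[\lambda_i^j+\alpha\,\frac{a_i^\top x^j-\beta_i}{a_i^\top Pa_i}\Big]_+ .
\tag{1}
$$
Let $G_B$ be the Gram matrix of the vectors $P^{1/2}a_i$, $i\in B$, normalized to unit length. We assume $0<\alpha\lambda_{\max}(G_B)\le\omega$ for a fixed $\omega\in[1,2)$. This covers the layer's steps $1/L_B$, where $L_B\ge\lambda_{\max}(G_B)$, and its amplified Gershgorin steps.

Top-$b$ selection takes $b$ rows with the largest scores $[a_i^\top x-\beta_i]_+/\sqrt{a_i^\top Pa_i}$. It uses zero-score rows as fillers when needed. The *amplification* of a run from an infeasible point $x^0$ is
$$
\sup_t\|x^t-x^0\|/v,\qquad v=\max_i[a_i^\top x^0-\beta_i]_+ .
$$

### 3.2 Admissible steps

A step is *admissible with offset* $\gamma\in\mathbb R^m$ if, for some $w_i\ge0$,
$$
x^+=x-P\sum_iw_i(a_i^\top x-\gamma_i)a_i,\qquad
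\sum_iw_i(a_i^\top\xi)^2\le\omega\|\xi\|_P^2\quad\text{for all }\xi .
\tag{2}
$$
Clipping in (1) multiplies each dual increment by a number in $[0,1]$. Hence every dual PGD step is admissible with offset $\beta$. So is the projection onto one row's halfspace or hyperplane.

## 4 Theoretical Guarantees

We work in exact arithmetic, with zero tolerance and no iteration cap. The upper bounds do not require feasibility.

**Theorem 4.1 (Uniform boundedness).** For every real $A$ there is $G=G(A,\omega)<\infty$ such that, for every diagonal $P\succ0$, every sequence of admissible steps with offsets $\gamma^t$ satisfies
$$
\sup_t\|x^t\|\le G\max\Big\{\|x^0\|,\ \sup_t\|\gamma^t\|_\infty\Big\}.
$$
If $A$ has integer entries of absolute value at most $H$, one can take
$$
\log G=O\Big(n2^n\log\frac{2nH}{2-\omega}\Big).
$$

*Proof sketch.* We construct a potential that no admissible step with bounded offset increases. It bounds the least mobile coordinate. That coordinate then acts as a bounded offset for the others, and we repeat. See Appendices A.1–A.2.

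**Corollary 4.2 (Mobility-independent repair).** With $G$ as constructed in Appendix A.2:

(a) Every run of (1) has amplification at most $G^m$, for all $\beta$, mobilities, blocks, and depths.

(b) Every sequence of exact projections onto nonempty polyhedra $\{A_Bx\le\beta_B\}$ satisfies $\|x^t\|\le G\max\{\|x^0\|,\|\beta\|_\infty\}$ for every mobility.

For one projection onto a subspace, part (b) is the Stewart–Todd theorem. For $P=I$, it is the finite-dimensional orbit theorem for unrelaxed projections.

**Theorem 4.3 (Doubly exponential amplification).** Let $k\ge1$ and $M_k=2^{2^k}$.

(a) There are a feasible totally unimodular system with $n=k+4$ and $m=4k+7$, and a start with $v=1$, having the following property. Suppose each step projects onto one row's halfspace, and each row is chosen with conditional probability at least $\pi_0>0$, whatever the mobility. For every $\epsilon>0$ there are a mobility and a time $L$ such that, with probability at least $1-\epsilon$,
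$$
\|x^t-x^0\|>M_k/2\qquad\text{for all }t\ge L.
$$

(b) There are a totally unimodular system satisfying Slater's condition, with $n=21k+39$ and $m=24k+43$, and a start with $v=1$, having the following property. For some mobility, block size $b$, finite depth $T$, and choice of zero-score fillers, top-$b$ dual PGD with $\alpha=1/b$ has $\|x-x^0\|>M_k/2$ after every sufficiently late block.

Part (a) covers uniformly randomized Kaczmarz. It also covers sampling Kaczmarz–Motzkin (De Loera et al., 2017) with any fixed sample size, after duplicating rows if sampling is without replacement.

*Proof sketch.* Suppose a sequence of projections multiplies a slow coordinate by $M$. We run it repeatedly to store the result in one new coordinate, and then run it on that coordinate. Each new coordinate thus squares the gain. For (b), we split each row into two rows that have a substantial effect only when they share a block. One filler then selects the row that acts. See Appendices A.3–A.4.

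**Theorem 4.4 (Greedy single rows).** Let $A$ be an integer matrix whose subdeterminants have absolute value at most $\mathcal D$. For $b=1$ and $\alpha\le1$, amplification is at most $(2n\mathcal D)^{O(mn)}$ for every mobility and depth.

*Proof sketch.* The top score can never rise by more than a factor $n^{O(n)}$. This bounds each row's residual in terms of its value at first use, and an induction on rank then bounds displacement. See Appendix A.5.

## 5 Examples

We compare the corrections on one constraint class and then remove the hypotheses one at a time.

### 5.1 Totally unimodular systems

**Table 1:** Worst amplification over diagonal mobilities and feasible totally unimodular systems with at most $4n$ rows.

| Correction | Amplification | Source |
|---|---|---|
| One exact projection | at most $n^{3/2}$ | classical; Appendix A.5 |
| Greedy single row | at most $2^{O(n^2\log n)}$ | Theorem 4.4 |
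| Sampled single row | $2^{2^{n\pm O(\log n)}}$ | Corollary 4.2, Theorem 4.3(a) |
| Top-$b$ dual PGD, worst $b$, $T$, and fillers | $2^{2^{\Theta(n)}}$ | Corollary 4.2, Theorem 4.3(b) |

### 5.2 Hypothesis ablations

**Full mobility.** Take $x_1\le0$, $x^0=(1,0)$, and $P=\left(\begin{smallmatrix}1&M\\M&2M^2\end{smallmatrix}\right)$ with $M>0$. One projection returns $(0,-M)$.

**Curved constraints.** Take $\|x\|-1\le0$, $x^0=(\epsilon,1)$, and $P=\operatorname{diag}(1,\epsilon^2)$ with $0<\epsilon<1$. Projection onto the first linearization moves $x_1$ by at least $v/(2\epsilon)=v\sqrt\kappa/2$. The factor $\sqrt\kappa$ is therefore necessary already for a disc.

**Changing mobility.** From $(1,1)$, project onto $x_2=2x_1$ with $P=\operatorname{diag}(1,16)$, and then onto $x_1=x_2$ with $P=\operatorname{diag}(16,1)$. Each cycle multiplies the point by $297/170$.

## 6 Conclusion

A fixed diagonal mobility cannot make affine repair travel arbitrarily far, but the worst-case distance is doubly exponential in the dimension. Our lower bounds need enormous condition numbers, and under a small cap the Fejér bound is much stronger. Theorem 4.3(b) also chooses the fillers and takes $T$ large. For $b>1$ with bounded depth or a prescribed tie rule, Corollary 4.2 applies, but we have not determined the sharp order.

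### AI use statement

An AI model derived the results and wrote this paper. The proofs have not been machine-checked.

### Reproducibility statement

No claim rests on numerical experiments. Appendix A contains all constructions and proofs.

## A Full Theoretical Analysis

### A.1 A potential indexed by pivots

Order the coordinates so that $p_1\ge\dots\ge p_n$. There are finitely many orders, so constants may depend on the order. In Appendices A.1–A.2, divide $A$ and all offsets by a common number at least one so that $\|a_i\|\le1$. This preserves the steps and does not increase offsets or violations. Put $\theta=2-\omega\in(0,1]$.

**Subspaces.** The *lead* of a nonzero vector is the index of its first nonzero entry. For a subspace $F$, let $J(F)$ be the set of leads of its nonzero vectors, and let
$$
F_j=\{c\in F:c_1=\dots=c_{j-1}=0\},\qquad 1\le j\le n+1.
$$
Then $|J(F)|=\dim F$ and $J(F_j)=J(F)\cap[j,n]$.

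Let $\mathcal C_1$ be the set of rows. Form $\mathcal C_{j+1}$ by adding to $\mathcal C_j$ all nonzero vectors $c_jc'-c'_jc$, where $c,c'\in\mathcal C_j$ have lead $j$. The added vectors have lead greater than $j$. Hence every member of $\mathcal C_n$ with lead $j$ lies in $\mathcal C_j$, and $\mathcal C_n$ is closed under these eliminations.

Let $\mathcal F$ be the finite family of spans of subsets of $\mathcal C_n$, including $\{0\}$. For $F\in\mathcal F$, choose a basis from $\mathcal C_n$ with the largest sum of leads. Its leads are distinct, since otherwise an elimination would increase the sum. Thus $\mathcal F$ is closed under $F\mapsto F_j$. It is also closed under $F\mapsto F+\mathbb Ra_i$.

If $a_i\notin F$, adjoining $a_i$ adds one index $j$ to $J(F)$. After truncation to the first $j$ coordinates, $a_i$ still lies outside $F$, because the truncation of a subspace has dimension $|J\cap[1,j]|$. Let $\sigma_j\in(0,1]$ be a lower bound on this truncated Euclidean distance, over all pairs $(a_i,F)$ with $F\in\mathcal F$ and new index $j$. Let $\mu\in(0,1]$ be a lower bound on the absolute leading entries of the nonzero rows.

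**Constants.** Define
$$
R=\frac{72\sqrt n}{\theta\mu},\qquad K=R^{n+1},\qquad
\tau_j=\frac K{\sigma_j}\prod_{i<j}\tau_i,\qquad
\tau(J)=\prod_{j\in J}\tau_j,\qquad \Theta=\prod_{j\le n}\tau_j .
$$
None of these depends on the values $p_j$. Set
$$
\rho(F)=\sum_{j\in J(F)}\frac{\tau(J(F_j))^2}{p_j}.
$$
Write $\tau=\tau(J(F))$. The numerators decrease geometrically, with ratio at most $1/4$. Since $p_i\ge p_j$ for $i\le j$,
$$
\rho(F)-\rho(F_{j+1})\le4\tau^2/p_j .
\tag{3}
$$
If adjoining $a_i$ adds the index $j$, no old term decreases. The new numerator is $(\tau_j\tau(J(F_{j+1})))^2\ge(K\tau/\sigma_j)^2$, so
$$
\rho(F+\mathbb Ra_i)-\rho(F)\ge\frac{K^2\tau^2}{\sigma_j^2p_j}.
\tag{4}
$$

**Potential.** Let $\Pi_F$ be the projector onto $\{x:c^\top x=0\text{ for all }c\in F\}$. Its kernel is $PF$. Define
$$
V(x)=\max_{F\in\mathcal F}\big(\|\Pi_Fx\|_P^2+\rho(F)\big).
$$
Taking $F=\{0\}$, and using (3) with $j=n$, gives
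$$
\|x\|_P^2\le V(x)\le\|x\|_P^2+4\Theta^2/p_n .
\tag{5}
$$

**Lemma A.1 (Monotonicity).** An admissible step with $\|\gamma\|_\infty\le1$ satisfies $V(x^+)\le V(x)$.

*Proof.* Let $F$ attain $V(x^+)$, and put $\tau=\tau(J(F))$. The maps $D_j=\Pi_{F_{j+1}}-\Pi_{F_j}$ are mutually orthogonal projectors for $\langle\cdot,\cdot\rangle_P$. The range of $D_j$ lies in $PF_j$, so it is supported on coordinates $j,\dots,n$. Therefore
$$
\|D_j\xi\|\le\sqrt{p_j}\,\|D_j\xi\|_P\qquad\text{for all }\xi.
\tag{6}
$$

*Step 1: consequences of maximality.* Comparing $F$ with $F_{j+1}$ and using (3) gives
$$
\sqrt{p_j}\,\|D_jx^+\|_P\le2\tau .
\tag{7}
$$
For $a_i\notin F$ with new index $j$, comparison with $F+\mathbb Ra_i$ gives
$$
\frac{(a_i^\top\Pi_Fx^+)^2}{\|\Pi_FPa_i\|_P^2}\ge\rho(F+\mathbb Ra_i)-\rho(F).
$$
The denominator equals $\min_{c\in F}(a_i-c)^\top P(a_i-c)\ge p_j\sigma_j^2$. By (4),
$$
|a_i^\top\Pi_Fx^+|\ge K\tau\qquad(a_i\notin F).
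\tag{8}
$$

*Step 2: a subspace for the earlier point.* Let $k$ be the largest index with
$$
\sqrt{p_k}\,\|D_kx\|_P>R^{n-k+1}\tau,
$$
and let $k=0$ if there is none. Put
$$
F'=F_{k+1},\qquad \Pi=\Pi_{F'},\qquad \eta=3R^{n-k}\tau,\qquad r_i=a_i^\top x-\gamma_i .
$$
Since $x-\Pi x=\sum_{j>k}D_jx$, inequality (6) gives $\|x-\Pi x\|\le2R^{n-k}\tau$. Hence $|r_i-a_i^\top\Pi x|\le\eta$.

Let $I=\{i:a_i\notin F'\}$, $S=\sum_{i\in I}w_ir_i^2$, and $\delta=\Pi(x-x^+)$. For $\xi$ in the range of $\Pi$,
$$
\langle\delta,\xi\rangle_P=\sum_{i\in I}w_ir_i\,a_i^\top\xi .
$$
Taking $\xi=\delta$ and using Cauchy–Schwarz with (2) gives $\|\delta\|_P^2\le\omega S$. Taking $\xi=\Pi x$ then gives
$$
\mathcal E:=\|\Pi x\|_P^2-\|\Pi x^+\|_P^2
=2\langle\delta,\Pi x\rangle_P-\|\delta\|_P^2
\ge\theta S-2\eta\sum_{i\in I}w_i|r_i| .
$$
Let $I_0=\{i\in I:|r_i|<4\eta/\theta\}$. Rows of $I\setminus I_0$ satisfy $2\eta|r_i|\le\theta r_i^2/2$, so
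$$
\mathcal E\ge\frac\theta4\|\delta\|_P^2-\frac{8\eta^2}\theta\sum_{i\in I_0}w_i .
\tag{9}
$$

*Step 3: rows of $I_0$ outside $F$.* By (6)–(8), such a row has $|a_i^\top\Pi x^+|\ge(K-2n)\tau$. It also has $|a_i^\top\Pi x|\le5\eta/\theta$. Since $K\ge72R^n/\theta$ and $\eta\le3R^n\tau$, it follows that $|a_i^\top\delta|\ge12\eta/\theta$.

Apply (2) with $\xi=\delta$. These rows contribute at most $\theta\|\delta\|_P^2/9$ to the subtracted term in (9). If $k=0$, then $F'=F$ and $I_0$ has no other rows, so $\mathcal E\ge0$.

*Step 4: rows in $F\setminus F'$.* Suppose $k\ge1$. These rows have lead at most $k$. Applying (2) to the $j$th coordinate vector shows that the rows with lead $j$ have total weight at most $2/(\mu^2p_j)$. Thus
$$
\mathcal E\ge\frac\theta8\|\delta\|_P^2-\frac{16n\eta^2}{\theta\mu^2p_k}.
$$
The choice of $k$ and (7) give
$$
\sqrt{p_k}\,\|\delta\|_P\ge\sqrt{p_k}\,\|D_k(x-x^+)\|_P\ge(R^{n-k+1}-2)\tau\ge R\eta/6 .
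$$
Substituting the value of $R$ and using (3),
$$
\mathcal E\ge\frac{(18-16)n\eta^2}{\theta\mu^2p_k}\ge\frac{4\tau^2}{p_k}\ge\rho(F)-\rho(F').
$$

For every $k$ we now have $\mathcal E\ge\rho(F)-\rho(F')$. Since $F'\subseteq F$,
$$
V(x)\ge\|\Pi x\|_P^2+\rho(F')\ge\|\Pi x^+\|_P^2+\rho(F)\ge V(x^+).\qquad\square
$$

### A.2 Uniform boundedness and repair

*Proof of Theorem 4.1.* Let $U$ bound $\|x^0\|$ and all $\|\gamma^t\|_\infty$. Rescaling by $U$ and applying Lemma A.1 with (5) gives
$$
(x_n^t)^2\le p_n\|x^t\|_P^2\le\|x^0\|^2+4\Theta^2U^2 .
$$
Hence $|x_n^t|\le3\Theta U$.

The first $n-1$ coordinates take admissible steps for the matrix with its last column deleted. Their offsets $\gamma_i^t-a_{in}x_n^t$ are bounded by $(1+3\Theta)U$. Let $\Theta^{(k)}$ be the constant for the first $k$ columns. Repeating the argument gives
$$
U+\|x^t\|_1\le GU,\qquad G=\prod_{k=1}^n\big(1+3\Theta^{(k)}\big).
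$$
We take the largest such $G$ over coordinate orders.

For integer $A$, form the sets $\mathcal C_j$ before rescaling, and rescale by $nH$. Then we may take $\mu=1/(nH)$. Vectors in $\mathcal C_j$ are integral, with norm at most $N_j$, where $N_1=nH$ and $N_{j+1}=2N_j^2$. Thus $2N_j=(2nH)^{2^{j-1}}$.

In the definition of $\sigma_j$, the truncated subspace has an integer basis with at most one vector from each $\mathcal C_i$, $i<j$. The squared distance to it is a ratio of Gram determinants whose numerator is a positive integer. Hadamard's inequality bounds the distance below by $1/\prod_{i<j}N_i$. After rescaling, we may take $\sigma_j=(2nH)^{-2^{j-1}}$.

The recursion for $\tau_j$ now gives
$$
\Theta=\prod_j(K/\sigma_j)^{2^{n-j}}\le K^{2^n}(2nH)^{n2^{n-1}} .
$$
In the same way, $\log\Theta^{(k)}=O(k2^k\log(2nH/\theta))$. Summing over $k$ proves the bound. $\square$

*Proof of Corollary 4.2.* (a) Translate so that $x^0=0$. Then $\beta_i\ge-v$ for all $i$, and some $\beta_i$ is negative. Hence one of the $m$ intervals $(vG^s,vG^{s+1}]$, $0\le s<m$, contains no $\beta_i$. Call a row *far* if $\beta_i>vG^{s+1}$.

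While all far multipliers have been zero, the steps are admissible with offsets bounded by $vG^s$. Therefore $\|x^t\|\le vG^{s+1}$. All far rows are then satisfied, and their multipliers remain zero at the next step. Induction gives $\|x^t\|\le vG^m$ for all $t$.

(b) The projection of a point onto a polyhedron equals its projection onto the affine set of the constraints active at the result. Cyclic projections onto those hyperplanes converge to this affine projector. In a finite orbit, replace each projection by $L$ such cycles, apply Theorem 4.1, and let $L\to\infty$. $\square$

### A.3 Repeated squaring

The *pump* has variables $o,u,g,z_0,\dots,z_k$ and constraints
$$
u+g=0,\qquad u=z_j,\quad u+g=z_j\quad(0\le j\le k),\qquad u\le o .
\tag{10}
$$
Each equation is written as two inequalities, giving $m_0=4k+7$ rows. We start at $z_k=1$ with all other coordinates zero. Then $v=1$, and the exact projection of the start is the origin for every mobility.

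Take a rooted tree whose edges $o,u,z_0,\dots,z_k$ leave the root, with the edge $g$ continuing $u$. Every row is the signed incidence vector of a path in this tree. The matrix is therefore a transposed network matrix, and is totally unimodular (Schrijver, 1986, §19.3).

Fix $p_u=1$. Every row involves $u$, so the projection formulas extend continuously to zero values of the other mobilities. A *word* is a finite composition of projections onto the equations in (10). It is a linear map. By Theorem 4.1 and continuity, its Euclidean norm is at most $G$, also when some mobilities vanish.

**Lemma A.2 (Squaring).** For $0\le l\le k$ and $\epsilon>0$, there are positive $p_g,p_{z_0},\dots,p_{z_{l-1}}$ and words $W_l,\dots,W_k$ such that:

1. $W_j$ involves none of $z_l,\dots,z_k$ except $z_j$.
2. When $p_{z_l}=\dots=p_{z_k}=0$, we have $|u(W_jx)-M_lz_j(x)|\le\epsilon\|x\|$ for all $x$.

*Proof.* Let $l=0$, so that $M_0=2$. Alternating projections onto $u+g=0$ and $u=z_j$ converge, as linear maps, to the map that sets $(u,g)=(z_j,-z_j)$. A projection onto $u+g=z_j$ then gives $u=z_j+z_j/(1+p_g)$. Take $p_g$ small and use enough alternations.

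Now take the words of level $l<k$ with error $\epsilon'$, and give $z_l$ a mobility $q>0$. For $j>l$, the word $W_j$ is unchanged and fixes $z_l$. Choose $q$ so small that $W_l$ has error at most $2\epsilon'$.

Fix $j>l$. Starting from $x$, repeatedly apply $W_j$ followed by the projection onto $u=z_l$. That projection replaces $z_l$ by $(z_l+qu)/(1+q)$. All states have norm at most $G\|x\|$, so $e=z_l-M_lz_j$ satisfies
$$
|e^+|\le\frac{|e|+q\epsilon'G\|x\|}{1+q}.
$$
After a number of rounds independent of $x$, we have $|e|\le2\epsilon'G\|x\|$. Now apply $W_l$. The result satisfies
$$
|u-M_l^2z_j|\le2\epsilon'G(1+M_l)\|x\| .
$$
The combined word has property 1 at level $l+1$. Since $M_l^2=M_{l+1}$, a small $\epsilon'$ gives property 2. $\square$

*Proof of Theorem 4.3(a).* Take $l=k$ and an error at most $1/(4G)$ in Lemma A.2. Write each hyperplane projection in $W_k$ as two halfspace projections, and append the projection onto $u\le o$. Call this row sequence $W$.

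For $p_o$ large and $p_{z_k}=0$, the sequence $W$ produces $o>M_k/2$ from every state with $z_k=1$, $o\ge0$, and norm at most $G$. When $p_{z_k}=0$, every state reachable from the start has these three properties. Moreover, no halfspace projection decreases $o$.

Choose $L$, depending on $W$, $\pi_0$, and $\epsilon$, so that the first $L$ rows contain $W$ consecutively with probability at least $1-\epsilon$. Each of the finitely many such sequences ends with $o>M_k/2$ when $p_{z_k}=0$. By continuity, this remains true for one small $p_{z_k}>0$. Later steps do not decrease $o$. $\square$

### A.4 Realization by finite-depth top-$b$ blocks

Write the pump as $A_0x\le0$, with rows $a_i$. Fix a positive mobility $P_0$ for which $W$, run from the start, gives $o>M_k/2$. Add variables $s_i$ for $i\le m_0$, and $h_j,d_j$ for $j\le2m_0$. Replace the pump rows by the following.

| Type | Rows |
|---|---|
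| First switch rows | $a_i^\top x-s_i\le h_i$ |
| Second switch rows | $s_i\le h_{m_0+i}$ |
| Ramp rows | $d_j\ge1$ and $d_j\le h_j$ |
| Dummy row | $d_1\ge0$ |

This system has $21k+39$ variables and $24k+43$ rows. It arises from $A_0$ by repeatedly appending a row or column with one nonzero entry, equal to $\pm1$. It is therefore totally unimodular. The point $x=0$, $s=0$, $d_j=2$, $h_j=3$ is strictly feasible.

Start with the pump's initial point and $s=h=0$, $d_j=1/2$, so that $v=1$. Set
$$
b=5m_0+1,\qquad\alpha=1/b,\qquad p_{s_i}=\pi,\qquad p_{d_j}=T^{-1},\qquad p_{h_j}=T^{-3}.
$$
We use two kinds of blocks, both of size $b$:

- The *open block* contains all first rows, all ramp rows, and the dummy.
- The *$i$th closed block* contains all second rows, all ramp rows, and the $i$th first row.

For each letter $i$ of $W$, run the open block and then the $i$th closed block. The ramp rows slowly loosen the switch rows, which removes the small violations that finite depth would otherwise leave.

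**Lemma A.3 (Finite-depth switching).** Fix $\pi$ sufficiently large and let $T\to\infty$. In this run, each block acts on $(x,s)$ as the exact projection onto its switch rows with $h=0$, up to $o(1)$. For large $T$, each block ends with all its switch rows satisfied, and the dummy is never violated.

*Proof.* By Theorem 4.1, all iterates are bounded uniformly in $\pi$ and $T$. The run has $O(T)$ PGD steps.

*The ramp.* Multiplier increments are $O(1)$ for switch rows and $O(T)$ for ramp rows. Thus $h$ changes by $O(T^{-2})$ per step, and $h=O(1/T)$ throughout.

While $d_j$ is near $1/2$, both its ramp rows have positive residual, so their increments are not clipped. The dummy multiplier stays zero. Equation (1) gives
$$
d_j^+-\tfrac12=(1-2\alpha)(d_j-\tfrac12)+O(1/T).
$$
By induction, $d_j=1/2+O(1/T)$ throughout. At every PGD step, therefore,
$$
h_j^+-h_j=(\alpha/2+o(1))\,T^{-2}.
\tag{11}
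$$

*The limit of a block.* Let $C$ contain the block's switch rows restricted to $(x,s)$. They are linearly independent. Put
$$
\Sigma=C\operatorname{diag}(P_0,\pi I)C^\top,\qquad
Y=\alpha\operatorname{diag}(\Sigma_{ii}+T^{-3})^{-1},\qquad Z=I-Y\Sigma .
$$
Let $\xi$ be the value of $(x,s)$ at the start of the block. Let $h^j$ collect the entries of $h$ for these rows at inner step $j$. The switch multipliers satisfy
$$
\lambda^{j+1}=[Z\lambda^j+Y(C\xi-h^j)]_+ .
$$
In the norm $(\lambda^\top Y^{-1}\lambda)^{1/2}$, clipping is nonexpansive and $Z$ has norm at most $1-c$, with $c>0$ independent of $T$. Since $h^j=O(1/T)$, the vector $\lambda^T$ is within $o(1)$ of the fixed point for $h=0$. That fixed point is the multiplier of the exact projection.

*The final signs.* Put $\Delta^j=\lambda^{j+1}-\lambda^j$, where $\lambda^{T+1}$ is the iterate that would come next. A row violated at the end of the block has $\Delta_i^T>0$. Since clipping is monotone and 1-Lipschitz,
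$$
\Delta_i^j=\vartheta_i^j\,(Z\Delta^{j-1}-f^j)_i,\qquad
\vartheta_i^j\in[0,1],\qquad f^j=Y(h^j-h^{j-1}).
$$
By (11), the entries of $f^j$ are positive and of exact order $T^{-2}$.

In a closed block, the off-diagonal entries of $\Sigma$ are $0$ or $-\pi$, so $Z$ is entrywise nonnegative. Hence $[\Delta^j]_+\le Z[\Delta^{j-1}]_+$, and $[\Delta^{T-1}]_+$ is exponentially small. Thus $Z\Delta^{T-1}-f^T<0$, which gives $\Delta^T\le0$.

In the open block, $\Sigma=\pi I+A_0P_0A_0^\top$. For large $\pi$ and $T$, we have $Z=(1-\alpha)I+Z'$ with $\|Z'\|_\infty\le\alpha/20$. All entries of all $f^j$ then lie in one interval $[\zeta,2\zeta]$, with $\zeta$ of order $T^{-2}$. Consequently
$$
\|\Delta^j\|_\infty\le(1-\alpha/2)\|\Delta^{j-1}\|_\infty+2\zeta,
$$
so $\|\Delta^j\|_\infty\le5\zeta/\alpha$ for $j\ge T/2$. For these $j$,
$$
[\Delta_i^{j+1}]_+\le\big[\,[\Delta_i^j]_+-3\zeta/4\,\big]_+ .
$$
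After $7/\alpha$ further steps the positive part is zero, and it remains zero. Hence $\Delta^T\le0$. $\square$

*Proof of Theorem 4.3(b).* No second row is violated initially or after a closed block. No first row is violated after an open block. Thus each prescribed block contains every violated row and is a valid top-$b$ choice.

It remains to identify the exact projections in Lemma A.3. The image of $\{C\xi\le0\}$ in $x$-space is the whole space for the open block. For the $i$th closed block it is $\{a_i^\top x\le0\}$.

Let $\bar x$ be the $P_0$-projection of the current $x$ onto this image. It has a lift to $\{C\xi\le0\}$ whose $s$-part is bounded uniformly in $\pi$. The $x$-part $x'$ of the exact block projection therefore satisfies
$$
\|x'-x\|_{P_0}^2\le\|\bar x-x\|_{P_0}^2+O(1/\pi).
$$
Since $x'$ lies in the image, $\|x'-\bar x\|_{P_0}^2=O(1/\pi)$.

Taking $\pi$ large and then $T$ large reproduces $W$ to any accuracy, so the run reaches $o>M_k/2$. Continue with arbitrary top-$b$ blocks. Each block moves by $-PA_B^\top\lambda$ with $\lambda\ge0$, and the column of $o$ is nonpositive. Hence no later block decreases $o$. $\square$

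### A.5 Greedy rows and exact projection

Here $A$ is the unscaled integer matrix. Put $\Lambda=\sqrt n\,\mathcal D\ge\max_i\|a_i\|$ and $\chi=n^{3/2}\mathcal D$.

For independent rows $A_I$, the matrix $PA_I^\top(A_IPA_I^\top)^{-1}$ is a convex combination of the inverses of the nonsingular maximal square submatrices of $A_I$, padded with zero rows (Dikin, 1974; Ben-Tal and Teboulle, 1990). Cramer's rule gives
$$
\|PA_I^\top(A_IPA_I^\top)^{-1}r\|\le\chi\|r\|_\infty .
\tag{12}
$$
For a feasible system, the projection of $x^0$ onto $\{Ax\le\beta+s\mathbf 1\}$ is continuous and piecewise affine in $s\in[0,v]$. It equals $x^0$ at $s=v$, and its slopes have norm at most $\chi$ by (12). This gives the first row of Table 1.

Let $\varphi(x)$ be the top score, which is 1-Lipschitz in $\|\cdot\|_P$. For $b=1$ and $\alpha\le1$, a block performs the fraction $1-(1-\alpha)^T$ of the projection onto the top row. Index the iterates by blocks and write $\varphi_t=\varphi(x^t)$. The step length $\eta_t$ in $\|\cdot\|_P$ is at most $\varphi_t$. Hence $\varphi_{t+1}\le2\varphi_t$, and expanding the square gives, for every $z$,
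$$
\|x^{t+1}-z\|_P^2\le\|x^t-z\|_P^2-\eta_t\big(\varphi_t-2\varphi(z)\big).
\tag{13}
$$

**Lemma A.4 (Score rebound).** If $L\ge s$, then $\varphi_L\le K_0\varphi_s$, where $K_0=(8n)^{5n+1}$.

*Proof.* A feasible point stays fixed, so scale to $\varphi_s=1$. Put $c=8n$ and suppose $\varphi_L>c^{5n+1}$.

For $0\le k\le5n+1$, let $t_k$ be the last time in $[s,L]$ with $\varphi_t\le c^k$. Then $\varphi_{t_k}>c^k/2$, the times $t_k$ increase strictly, and $\varphi_t\ge\varphi_{t_k}$ on $[t_k,L]$. Put
$$
q_k=x^{t_k}-x^L\ne0,\qquad S_k=\sum_{t_k\le t<L}\eta_t\varphi_t .
$$
Sum (13) over $[t_k,L)$. With $z=x^{t_k}$, this gives $\|q_k\|_P^2\le S_k$. With $z=x^{t_j}$ and $j<k$, it gives $\|q_j\|_P^2\le\|q_k-q_j\|_P^2-(1-4/c)S_k$. Equivalently,
$$
2\langle q_j,q_k\rangle_P\le\|q_k\|_P^2-\Big(1-\frac1{2n}\Big)S_k .
$$
The vectors with $\|q_k\|_P^2<S_k/2$ therefore have pairwise negative inner products. There are at most $n+1$ of them.

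The other $r$ vectors have pairwise cosines $g_{jk}\le1/(2n)$, because $S_j\ge S_k$ for $j<k$. Their cosine matrix is positive semidefinite, with trace $r$ and rank at most $n$. The standard quadratic counting argument gives
$$
2r\ge\sum_{j,k}(g_{jk}+1)\Big(g_{jk}-\frac1{2n}\Big)\ge\frac{r^2}n-\frac{r^2}{2n}.
$$
Thus $r\le4n$. This accounts for at most $5n+1$ of the $5n+2$ vectors, a contradiction. $\square$

**Lemma A.5 (Small residuals at use).** Suppose each step of a finite sequence moves along some $Pa_i$, with $|a_i^\top x|\le U$ just before and just after that step. Then the sequence has Euclidean diameter at most $(7\chi\Lambda)^nU$.

*Proof.* We bound the diameter by $d_r$ when the rows used have rank at most $r$, starting with $d_0=0$. Suppose they span $F$, of dimension $r$, and let $Q=I-\Pi_F$. All differences of iterates are fixed by $Q$.

Take a time $s$ such that the rows used from $s$ onward span $F$. Until just before the step that completes this span, the diameter is at most $d_{r-1}$. Some basis of rows of $F$ therefore satisfies $|a_i^\top x^s|\le U+\Lambda d_{r-1}$. By (12), $\|Qx^s\|\le\chi(U+\Lambda d_{r-1})$.

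After the last such $s$ comes one step of length at most $2\chi U$, followed by a sequence of rank less than $r$. We may thus take $d_r=4\chi U+3\chi\Lambda d_{r-1}$, which is at most $(7\chi\Lambda)^rU$. $\square$

*Proof of Theorem 4.4.* Translate so that $x^0=0$. Suppose a row is selected for the first time at step $s$, and that $U\ge v$ bounds $\|x^t\|$ for $t\le s$.

Every row selected so far, including this one, was violated at its first use. Hence $|\beta_i|\le\Lambda U$, and its violation at that time was at most $2\Lambda U$. A row has the top score at each of its uses. By Lemma A.4, its violation at every later use is therefore at most $2K_0\Lambda U$.

Thus $|a_i^\top x|\le3K_0\Lambda U$ before and after each use of these rows. Until another new row is selected, Lemma A.5 gives
$$
\|x^t\|\le3K_0\Lambda(7\chi\Lambda)^nU .
$$
There are at most $m$ such stages. Amplification is therefore at most
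$$
\big(3K_0\Lambda(7\chi\Lambda)^n\big)^m=(2n\mathcal D)^{O(mn)}.\qquad\square
$$
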